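\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Hh}{\mathbb H}
\newcommand{\calA}{\mathcal A}
\newcommand{\calL}{\mathcal L}
\newcommand{\projA}{\mathsf P_{\calA^\perp}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tF}{\widetilde F}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\supp}{supp}

\title{\bf Dimension Thresholds for the Hierarchy Coefficient in Bipartite Hyperbolic Latent Position Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the hyperbolic latent position model for bipartite data, the likelihood identifies the product of a hierarchy coefficient and a projected distance matrix. We ask when it also determines the coefficient, or equivalently the curvature. Let the true positions lie in dimension $q\ge2$ and let the model have dimension $p$. If row and column positions range over open sets, a different coefficient can reproduce the signal exactly only when it is the true one divided by an integer. For suitable open sets this happens, and we find the least dimension for every integer. In particular, the coefficient is identified for $p\le(q+1)(q+2)/2$ and can fail to be identified in the next dimension. We then consider $N$ binary responses from bounded parameters, with rows and columns well spread over disjoint compact regions and with polynomially comparable side lengths. When the coefficient is confined to an interval whose endpoints have ratio below $3/2$, the critical dimension has exact order $(\log N)^{2\lfloor q/2\rfloor}$. Below it, a uniformly valid confidence interval has polynomially small length at the truth. Above it, every larger admissible coefficient is indistinguishable from the true one. The parity of $q$ enters through a differential recursion that terminates in odd dimensions.
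\end{abstract}

\section{Introduction}

A binary array $Y\in\{0,1\}^{n\times m}$, such as a table of students by exercises, compares rows with columns but never compares two objects of the same type. The HELPI model of \citet{you} places rows at points $z_i$ and columns at points $w_j$ of the hyperbolic space $\Hh^p$. Its predictor is
\begin{equation}\label{eq:model}
\eta_{ij}=\alpha_i+\beta_j+\lambda G_{ij},
\qquad
G_{ij}=\tfrac12\{d(o,z_i)+d(o,w_j)-d(z_i,w_j)\},
\end{equation}
where $o$ is a root. That paper shows that the data identify the hierarchy signal $\mathcal H=\lambda\projA\mathbf G$, where $\projA$ projects away the space $\calA$ of row-plus-column matrices. It also proves posterior contraction for $\mathcal H$ in fixed dimension.

The natural improvement is to recover $\lambda$ itself. This coefficient converts latent length to the scale of the link, and fixing it while freeing the curvature gives the same likelihood. Inference on $\lambda$ is therefore inference on how curved the latent space is. \citet{you} argues that $\lambda$ can be separated from the positions because hyperbolic space has no dilation, offers a local rank criterion, and lists growing dimension as an extension.

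A bipartite array, however, calls for less than a dilation. Rows and columns may be moved by different maps, only cross distances must be rescaled, and additive errors are free. We call such a pair of maps an \emph{alias}. Whether one exists depends on how far the fitted dimension $p$ exceeds the dimension $q\ge2$ of the truth.

We obtain three results. First, in infinite dimension every factor $t\in(0,1]$ has an exact alias, and on a finite array dimension $\min(n,m)+2$ suffices. Second, an exact alias of two open sets in finite dimension must have an integer factor. Each integer occurs for suitable sets, and we compute the least dimension that it needs. For a planar truth, $\lambda$ is identified through $p=6$ and can be halved without trace at $p=7$.

The third result is the main one. Put
\[
q_*=2\lfloor q/2\rfloor .
\]
For disjoint compact sets with nonempty interiors and a fixed $t\in(0,1)\setminus\{1/2\}$, the best alias in $\Hh^p$ has error $\exp\{-\Theta(p^{1/q_*})\}$. For well-spread designs on such sets, with bounded parameters and a coefficient range of ratio below $3/2$, this places the boundary of consistent inference on $\lambda$ at $p\asymp(\log N)^{q_*}$, where $N=nm$. The signal $\mathcal H$ remains estimable at a polynomial rate on both sides of that boundary.

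Section~\ref{sec:background} covers earlier work and notation, and Section~\ref{sec:model} defines aliases. Sections~\ref{sec:id} and~\ref{sec:theory} state the geometric and statistical results. Section~\ref{sec:discussion} records their limits. The supplementary material gives every proof.

\section{Background}\label{sec:background}

\subsection{Related work}

Curvature estimation has mostly been studied for one-mode networks. \citet{lubold} use distances between cliques to test the type of a latent geometry. \citet{li} prove consistency rates for the maximum likelihood estimator of curvature, assuming a fixed dimension that the true positions span. They motivate identifiability by the absence of isometries between hyperbolic spaces of different curvatures, whatever their dimensions. The classical absence of dilations is proved, for example, in \citet[Theorem~3.5]{niemiec}. These rigidity statements concern all pairwise distances. Theorem~\ref{thm:exact} shows how they fail for cross distances, even without main effects.

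The closest construction is that of \citet{monodpy}. For $0<t\le1$, they embed $\Hh^\infty$ in itself so that $\cosh d$ becomes $(\cosh d)^t$; see also \citet{monod}. Their map multiplies distances by $t$ up to a bounded error that varies with the pair. Theorem~\ref{thm:dilation} builds on their power kernels and makes the error constant. It also uses the positive definiteness of $e^{-td}$ \citep{faraut} and the device of absorbing signs into two different feature maps \citep{krivine}. \citet{belton} classify the entrywise transformations that preserve complete hyperbolic Gram matrices, and \citet{putinar} study completion of partial ones. We know of no earlier determination of the dimension needed to rescale cross distances.

Expanding a kernel on separated sets is a standard source of low-rank approximations \citep{wang}. Our converse must hold against arbitrary main effects inside a nonlinear function, and we remove them by monodromy. The recursion in Lemma~\ref{lem:recursion} is modeled on the parity obstruction in conformal scattering theory \citep{graham}. Its use in Lemma~\ref{lem:moments} follows the idea of propagating smallness through an extension variable, as in \citet{ruland}.

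\subsection{Hyperbolic geometry and kernels}

For $x=(x^0,\vec x)$, write $[x,y]=x^0y^0-\langle\vec x,\vec y\rangle$. This is the negative of the Lorentz form in \citet{you}. Then
\[
\Hh^p=\{x\in\R\oplus\R^p:[x,x]=1,\ x^0>0\},
\qquad \cosh d(x,y)=[x,y].
\]
Replacing $\R^p$ by a Hilbert space gives $\Hh^\infty$, and $\Hh^q\subset\Hh^p$ for $q\le p$. The root is $o=(1,0)$, and the depth of $x$ is $\arcosh x^0$. The Klein coordinate $\bar x=\vec x/x^0$ ranges over the open unit ball. The rank of a kernel is the supremum of the ranks of its finite submatrices. Throughout, $q\ge2$, and the positive constants $c,C$ may change from line to line. They never depend on $p$, $n$, or $m$.

\section{Model, parameter space, and aliases}\label{sec:model}

The responses are independent Bernoulli variables with means $P_{ij}=H(\eta_{ij})$, where $H$ is the logistic or standard normal distribution function. Fix $B,R_0>0$ and $0<\lambda_-<\lambda_+$. Let $\Theta_p$ consist of the parameters in \eqref{eq:model} with
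\[
|\alpha_i|,|\beta_j|\le B,\qquad \lambda_-\le\lambda\le\lambda_+,
\]
and with all positions in $\Hh^p$ at depth at most $R_0$. We write $P_\theta$ for the mean matrix and $\mathbb P_\theta$ for the law of $Y$. These bounds are used only in Section~\ref{sec:theory}.

Let $U,V\subset\Hh^q$ and $t>0$. An \emph{alias in $\Hh^p$ with factor $t$ and error $\eps$} consists of maps $\phi:U\to\Hh^p$, $\psi:V\to\Hh^p$ and real functions $a,b$ such that
\begin{equation}\label{eq:alias}
\bigl|d\{\phi(z),\psi(w)\}-t\,d(z,w)-a(z)-b(w)\bigr|\le\eps
\qquad(z\in U,\ w\in V).
\end{equation}
No continuity or boundedness is required. The alias is \emph{exact} if $\eps=0$, and $\Delta_p(t;U,V)$ denotes the infimum of attainable errors. By \eqref{eq:model}, an exact alias is the same thing as a representation, with coefficient $\lambda_0/t$, of the signal generated with coefficient $\lambda_0$. Equivalently, it replaces curvature $-1$ by $-t^2$ at a fixed coefficient.

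\section{Identification and latent dimension}\label{sec:id}

\subsection{Exact aliases}

Theorem~4.3 of \citet{you} gives local identification when $J_{\rm br}=[E_{\calA},\operatorname{vec}(\mathbf G),\lambda E_G]$ has full column rank. Here $E_{\calA}$ is a basis of $\calA$, and $E_G$ is a basis of the first-order changes of $\mathbf G$ under motions of the positions. That criterion cannot settle our question.

\begin{proposition}[Rank deficiency]\label{prop:rank}
At every configuration that avoids the root and row-column coincidences, $J_{\rm br}$ is rank deficient.
\end{proposition}

The deficiency comes from moving the root, which does not affect $\lambda$. We therefore study aliases directly, beginning with unrestricted dimension.

\begin{theorem}[Bipartite dilation]\label{thm:dilation}
For every $t\in(0,1]$ there are maps $\phi,\psi:\Hh^q\to\Hh^\infty$, each increasing depth by less than $2$, such that
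\[
d\{\phi(z),\psi(w)\}=t\,d(z,w)+1\qquad(z,w\in\Hh^q).
\]
For $n$ row points and $m$ column points, the target may be taken to be $\Hh^{\min(n,m)+2}$.
\end{theorem}

Thus, if $p\ge\min(n,m)+2$ and the parameters are unrestricted, the positive coefficients compatible with a model predictor form a half-line. When open sets must be represented in finite dimension, only a discrete set of factors can occur. For an integer $k\ge2$, define
\[
r_k=\begin{cases}\binom{k+q}{q},& q\text{ even},\\[3pt]
\binom{k+q}{q}-\binom{k-1}{q},& q\text{ odd}.\end{cases}
\]

\begin{theorem}[Integer aliases and their least dimension]\label{thm:exact}
Let $U,V\subset\Hh^q$ have nonempty interiors.
\begin{enumerate}
\item[(i)] If there is an exact alias in $\Hh^p$ with $p<\infty$ and $t\ne1$, then $t$ is an integer $k\ge2$ and $p\ge r_k+1$.
\item[(ii)] Let $k\ge2$ be an integer. Suppose that all depths are at least $\ell_U$ on $U$ and at most $\ell_V$ on $V$, where $\tanh\ell_V+1/\cosh\ell_U\le1/(3k)$. Then there is an exact alias in $\Hh^{r_k+1}$ with factor $k$ and $a=b=0$. For $k=2$, the values $\ell_U=3$ and $\ell_V=0.4$ also suffice.
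\end{enumerate}
\end{theorem}

The sequence $r_k$ increases from $r_2=(q+1)(q+2)/2$. Hence the signal on $U\times V$ identifies $\lambda$ globally for $q\le p\le r_2$, and this range cannot be enlarged in general.

\subsection{Approximate aliases}

A finite sample cannot distinguish an exact alias from a sufficiently accurate one. The next theorem gives the accuracy available in each dimension.

\begin{theorem}[Approximation rate and parity]\label{thm:approx}
Let $U,V\subset\Hh^q$ be disjoint compact sets and let $T\ge1$. There are constants $c,C$, depending only on $q,U,V,T$, with the following properties.
\begin{enumerate}
\item[(i)] For $0<t\le1$ and $p\ge C$, there is an alias in $\Hh^p$ with factor $t$ and error at most $C\exp(-cp^{1/q_*})$. It has $a+b=1$ and increases depths by less than $2$.
\item[(ii)] If $U$ and $V$ have nonempty interiors, then for $0<t\le T$ and $p\ge1$,
\[
\Delta_p(t;U,V)\ge|\sin2\pi t|^{C}\exp(-Cp^{1/q_*}).
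\]
\end{enumerate}
\end{theorem}

Part (ii) allows unbounded depths and main effects. The exponent reflects a property of $e^{td(\cdot,w)}$. For odd $q$, this function solves an elliptic equation that does not involve $w$, so only $O(k^{q-1})$ of its Taylor coefficients up to degree $k$ are free. For even $q$ and noninteger $t$, a combination of these functions determines all moments of its weights, and no such saving occurs.

\section{Theory}\label{sec:theory}

\subsection{Indistinguishability above the threshold}

Consider a sequence of truths $\theta_0$ with $N=nm\to\infty$ and a fixed coefficient $\lambda_0\in[\lambda_-,\lambda_+]$.

\begin{assumption}[Separated truth]\label{ass:truth}
The true rows and columns lie in fixed disjoint compact sets $U,V\subset\Hh^q$ of depth at most $R_0-2$. The true main effects are at most $B-\lambda_+R_0$ in absolute value.
\end{assumption}

Disjointness holds, for instance, when the two node types occupy separated ranges of depth, as in Simulation~2 of \citet{you}.

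\begin{theorem}[Lower bound for the coefficient]\label{thm:lower}
Under Assumption~\ref{ass:truth}, there is a constant $C$ such that the following holds for $N\ge2$ and $p\ge C(\log N)^{q_*}$. For every $\lambda\in[\lambda_0,\lambda_+]$, some $\theta\in\Theta_p$ has coefficient $\lambda$ and
\[
\|\mathbb P_\theta-\mathbb P_{\theta_0}\|_{\rm TV}\le1/N.
\]
Consequently, every confidence interval with coverage at least $1-\delta$ on $\Theta_p$ contains $[\lambda_0,\lambda_+]$ with $\mathbb P_{\theta_0}$-probability at least $1-2\delta-1/N$.
\end{theorem}

This conclusion holds at every separated truth, however strong its signal and however widely its branches spread.

\subsection{Recovery below the threshold}

For the converse, the sample must explore an open part of each region.

\begin{assumption}[Well-spread design]\label{ass:spread}
There are fixed closed balls $U_0\subset U$, $V_0\subset V$ of positive radius and constants $c_0,\zeta>0$ such that $\min(n,m)\ge N^\zeta$ and, for $N^{-\zeta}\le h\le1$, the following holds. Every ball of radius $h$ centered in $U_0$ contains at least $c_0nh^q$ true rows, and every such ball centered in $V_0$ contains at least $c_0mh^q$ true columns.
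\end{assumption}

If $\log n\asymp\log m$ and positions are drawn independently from densities bounded below on $U_0$ and $V_0$, a Chernoff bound over a net verifies this assumption with probability tending to one, for small $\zeta$.

\begin{theorem}[Matching confidence interval]\label{thm:upper}
There is an interval $\widehat I$, computed from $Y$ and $\Theta_p$ alone, with coverage at least $1-1/N$ on $\Theta_p$. Under Assumptions~\ref{ass:truth} and~\ref{ass:spread}, it has the following properties.
\begin{enumerate}
\item[(i)] Suppose $\lambda_+/\lambda_-<3/2$. There is $c>0$ such that, for large $N$ and $q\le p\le c(\log N)^{q_*}$, its length is at most $N^{-c}$ with $\mathbb P_{\theta_0}$-probability at least $1-1/N$.
\item[(ii)] Suppose $q\le p\le(q+1)(q+2)/2$. For any fixed range $[\lambda_-,\lambda_+]$, its length tends to zero in $\mathbb P_{\theta_0}$-probability.
\end{enumerate}
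\end{theorem}

For $\lambda_0<\lambda_+$, part (i) and Theorem~\ref{thm:lower} determine the critical dimension up to a constant factor. Some restriction on the range in (i) is necessary. Indeed, for compact supports as in Theorem~\ref{thm:exact}(ii), the coefficient $\lambda_0/2$ gives exactly the same law once $p>r_2$ and $B,R_0$ are large enough. The same example shows that the dimension in (ii) is optimal.

\section{Discussion}\label{sec:discussion}

Recovery of the hierarchy signal and recovery of its coefficient have very different tolerances for excess dimension. By \eqref{eq:ls} below, the signal can be estimated with average squared error $O\{p\log N/\min(n,m)\}$ with high probability. The coefficient can acquire a discrete ambiguity at $p=(q+1)(q+2)/2+1$, and for separated supports it acquires a continuous one at $p\asymp(\log N)^{q_*}$. Choosing a generous dimension therefore costs little for prediction but can remove the meaning of a fitted curvature.

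Three questions remain. The lower bound in Theorem~\ref{thm:approx} vanishes at half-integer factors, although Theorem~\ref{thm:exact} excludes exact aliases there. This is why Theorem~\ref{thm:upper}(i) uses the ratio $3/2$ in place of $2$. We have not determined the critical dimension when the two supports overlap. Finally, the interval $\widehat I$ uses an exhaustive search, and we claim neither computational efficiency nor an optimal exponent for its length.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Identification proofs}

\subsection{Realization and dilation}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Apply to all positions the translations along the geodesic through $o$ with unit direction $e$. Cross distances are unchanged, and the derivative of $G_{ij}$ is
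\[
\tfrac12\bigl\langle e,\ \bar z_i/\|\bar z_i\|+\bar w_j/\|\bar w_j\|\bigr\rangle .
\]
This matrix lies in the spans of both $E_{\calA}$ and $E_G$. If it vanishes for every $e$, then each row is opposite each column, and the column $\operatorname{vec}(\mathbf G)$ is zero.
\end{proof}

For a Hilbert space $E$, let $\mathbb K=\{x\in\R\oplus E:x^0>0,\ [x,x]\ge1\}$.

\begin{lemma}[Realization of cross products]\label{lem:real}
Let $x:U\to\mathbb K$, $y:V\to\mathbb K$, and $K(z,w)=[x(z),y(w)]$.
\begin{enumerate}
\item[(a)] If $\langle\vec x(z),\vec y(w)\rangle$ has rank $r\le\infty$, then $K=\cosh d(\phi,\psi)$ for maps into $\Hh^{r+2}$ with $\phi^0=x^0$ and $\psi^0=y^0$.
\item[(b)] If $\dim E<\infty$ and $K$ has rank $r$, then $K=\cosh d(\phi,\psi)$ for maps into $\Hh^{r+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), project every $\vec x(z)$ onto the closed span of the $\vec y(w)$. The projected vectors span a space of dimension $r$. Project every $\vec y(w)$ onto its closure. Cross products are unchanged, and all vectors stay in $\mathbb K$. Now append the two spatial coordinates $(\sqrt{[x,x]-1},0)$ to each $x$ and $(0,\sqrt{[y,y]-1})$ to each $y$.

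For (b), perform the same projections on the full vectors, orthogonally for $[\cdot,\cdot]$. A subspace meeting $\mathbb K$ has a negative definite complement, so projection onto it does not decrease $[x,x]$. It also preserves the sign of $x^0$, because pairings with vectors of $\mathbb K$ in that subspace stay positive. The final subspace has signature $(1,r-1)$. Appending two coordinates gives $\Hh^{r+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dilation}]
Write $d=d(z,w)$, $Z=z^0w^0$, and $s=[z,w]=Z(1-\langle\bar z,\bar w\rangle)$. By the geometric series and the Schur product theorem, $1/s$ is a positive semidefinite kernel. So is $e^{-d}=s(1-\sqrt{1-s^{-2}})$, since it is a power series in $1/s$ with nonnegative coefficients that converges for $s\ge1$. Hence
\[
e^{d}=2s-e^{-d}=2Z(1-S),\qquad S=\langle\bar z,\bar w\rangle+\frac{e^{-d}}{2Z},
\]
with $S$ positive semidefinite. Its diagonal is below one, so $|S|<1$. The functions $1-(1-S)^t$ and $(1-S)^{-t}$ have nonnegative Taylor coefficients. There are therefore Hilbert-valued maps $u,v$ with
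\[
e^{td}=(2Z)^t-\langle u(z),u(w)\rangle,\qquad e^{-td}=\langle v(z),v(w)\rangle.
\]
Define
\[
x_\pm(z)=\Bigl(\sqrt{e/2}\,(\sqrt2z^0)^t,\ \sqrt{e/2}\,u(z),\ \pm v(z)/\sqrt{2e}\Bigr).
\]
Then
\begin{equation}\label{eq:slack}
[x_+(z),x_-(w)]=\cosh(td+1),\qquad [x_\pm(z),x_\pm(z)]=\sinh1>1.
\end{equation}
If $z$ has depth $\ell$, then $x_\pm^0(z)\le\sqrt e\cosh\ell<\cosh(\ell+2)$. Apply Lemma~\ref{lem:real}(a). On a finite array, the rank there is at most $\min(n,m)$.
\end{proof}

\subsection{Construction of integer aliases}

\begin{lemma}[Chebyshev rank]\label{lem:rank}
On any product of nonempty open subsets of $\Hh^q$, the kernel $\cosh(kd)$ has rank $r_k$.
\end{lemma}

\begin{proof}
The kernel is $T_k([z,w])$, where $T_k$ is the Chebyshev polynomial. By the identity theorem applied to its minors, its rank equals its rank on the complex quadric $[z,z]=1$. For the same reason, this equals the rank of $T_k(\langle x,y\rangle)$ on the real sphere $S^q$. Put $\rho=(q-1)/2$. The Gegenbauer connection formula \citep[\S18.18]{dlmf} gives
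\[
T_k=\frac k2\sum_{0\le i\le k/2}\frac{\rho+k-2i}{\rho}\,
\frac{(k-i-1)!}{(\rho+1)_{k-i}}\,\frac{(-\rho)_i}{i!}\,C^{(\rho)}_{k-2i},
\]
with rising factorials. The kernel $C_j^{(\rho)}(\langle x,y\rangle)$ is a nonzero multiple of the projection onto spherical harmonics of degree $j$, which has rank $\binom{j+q}q-\binom{j+q-2}q$. For even $q$, every coefficient is nonzero. For odd $q$, exactly those with $i\le\rho$ are nonzero. The ranks telescope to $r_k$.
\end{proof}

Call a kernel \emph{$g$-factorable} if it equals $\langle u(z),v(w)\rangle$ with $\|u\|^2,\|v\|^2\le g$. Rescaling shows that $\langle u,v\rangle$ is always $(\sup\|u\|\sup\|v\|)$-factorable. Direct sums and tensor products show that the bounds add under sums or differences and multiply under products.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
Let $s_1,\dots,s_k\in(-1,1)$ be the zeros of $T_k$. With $Z=z^0w^0$,
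\[
\cosh(kd)=2^{k-1}Z^k\prod_{l=1}^k\bigl(1-\langle\bar z,\bar w\rangle-s_l/Z\bigr)=2^{k-1}Z^k(1-L).
\]
Expanding the product gives a finite-dimensional factorization $L=\langle u,v\rangle$ with bound
\[
g=(1+\tanh\ell_V+1/\cosh\ell_U)^k-1\le e^{1/3}-1<1/2.
\]
Let $M=2^{k-1}\cosh^k\ell_U\ge2$, and set
\[
x(z)=\sqrt M\,(z^0/\cosh\ell_U)^k\,(1,u(z)),\qquad
y(w)=\sqrt M\,(w^0)^k\,(1,v(w)).
\]
Then $[x,y]=\cosh(kd)$, and both $[x,x]$ and $[y,y]$ are at least $M(1-g)\ge1$. Lemmas~\ref{lem:real}(b) and~\ref{lem:rank} give the alias.

For $k=2$ we have $L=2\langle\bar z,\bar w\rangle-\langle\bar z,\bar w\rangle^2+1/(2Z^2)$. With $\ell_U=3$ and $\ell_V=0.4$, this is $0.91$-factorable and $M>200$, so again $M(1-g)\ge1$.
\end{proof}

\subsection{Necessity}\label{sec:necessity}

The following notation is used for both exact and approximate aliases. Put $\xi=e^{-2a}$ and $\chi=e^{-2b}$. For a finitely supported real function $\nu$ on $V$, let
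\[
F_\nu(z)=\sum_w\nu(w)e^{td(z,w)},\qquad
\tF_\nu(z)=\sum_w\nu(w)\chi(w)e^{-td(z,w)}.
\]
Call $\nu$ a \emph{relation} if $\|\nu\|_1=1$ and $\sum_w\nu(w)e^{-b(w)}\psi(w)=0$ in $\R^{p+1}$. Every set of at least $p+2$ points supports a relation. If $e(z,w)$ is the signed error in \eqref{eq:alias}, then
\begin{equation}\label{eq:pencil}
2e^{-a(z)-b(w)}[\phi(z),\psi(w)]
=\exp\{td+e(z,w)\}+\xi(z)\chi(w)\exp\{-td-e(z,w)\}.
\end{equation}
For two relations, define $W=F_\nu\tF_{\nu'}-\tF_\nu F_{\nu'}$. This function is analytic away from their supports, however irregular the alias may be.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
We may assume that $U,V$ are disjoint open balls.

\emph{Step 1: the additive terms cancel.} The function $\cosh\{td(\cdot,w)\}$ is analytic at $w$. In contrast, if $f+g\sinh\{td(\cdot,w)\}=0$ near $w$ with $f,g$ analytic, then $g=0$ near $w$. Indeed, along a geodesic through $w$ with arclength $\ell$, both $f+g\sinh t\ell$ and $f-g\sinh t\ell$ vanish on an interval, and hence identically.

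By \eqref{eq:pencil}, every relation satisfies $F_\nu+\xi\tF_\nu=0$ on $U$. Fix a relation $\nu$ and a point $w\in\supp\nu$. Let $\nu'$ be any relation with support disjoint from that of $\nu$. Then $W=0$ on $U$. The complement of a finite set in $\Hh^q$ is connected, so $W=0$ everywhere. Near $w$,
\[
W=\text{analytic}+\nu(w)\sinh\{td(\cdot,w)\}\,\{\tF_{\nu'}+\chi(w)F_{\nu'}\}.
\]
Therefore $\tF_{\nu'}+\chi(w)F_{\nu'}=0$ near $w$, and hence everywhere. Applying the same observation to this identity at $w'\in\supp\nu'$ gives $\chi(w')=\chi(w)$. The set of points outside $\supp\nu$ at which $\chi\ne\chi(w)$ thus supports no relation, so it is finite.

Moreover, $\{1-\xi\chi(w)\}F_{\nu'}=0$ on $U$. The function $F_{\nu'}$ is not identically zero on $U$, because it is singular on $\supp\nu'$. Hence $\xi\chi=1$, that is, $a+b=0$, on a product $U'\times V'$ of nonempty open sets.

\emph{Step 2: the factor is an integer.} The analytic kernel $\cosh(td)$ has rank at most $p+1$ on $U'\times V'$, and hence on $\Hh^q\times\Hh^q$. On a circle of radius one, $\cosh d=\cosh^21-\sinh^21\cos\vartheta$, where $\vartheta$ is the angular difference. An even continuous convolution kernel of finite rank is a polynomial in $\cos\vartheta$. So $\cosh(t\arcosh s)$ is a polynomial on an interval, and hence on $(1,\infty)$. It grows like $s^t$, which forces $t$ to be an integer $k\ge2$.

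\emph{Step 3: the dimension.} Suppose $p\le r=r_k$. By Lemma~\ref{lem:rank}, the spans of $\phi(U')$ and $\psi(V')$ have dimension at least $r$. They cannot both have dimension $r+1$, since they would then fill $\R^{p+1}$ and the kernel would have rank $r+1$. By symmetry, suppose the span $E$ of $\psi(V')$ has dimension $r$.

Choose $z_1,\dots,z_r\in U'$ such that the functionals $[\phi(z_i),\cdot]$ form a basis of $E^*$. For every $w\in\Hh^q$, define $\Psi(w)\in E$ by
\[
[\phi(z_i),\Psi(w)]=\cosh\{kd(z_i,w)\},\qquad i=1,\dots,r.
\]
The map $\Psi$ is analytic and equals $\psi$ on $V'$. Hence $[\Psi(w),\Psi(w)]=1$ and $[\phi(z),\Psi(w)]=\cosh\{kd(z,w)\}$ for all $z\in U'$ and $w\in\Hh^q$. By connectedness, $\Psi$ takes values in $\Hh^p$. Taking $w=z$ gives $\phi=\Psi$ on $U'$. Thus $\phi$ multiplies all distances within $U'$ by $k$, and in particular preserves midpoints.

In any hyperbolic space, an equilateral triangle of side $2\ell$ has median length $M(\ell)=\arcosh(\cosh2\ell/\cosh\ell)$. We obtain $M(k\ell)=kM(\ell)$ for small $\ell$, and by analyticity for all $\ell>0$. This is impossible, since $M(\ell)/\ell$ tends to $\sqrt3$ at zero and to $1$ at infinity.
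\end{proof}

\section{Geometry and continuation lemmas}

Let $\calL$ be the Laplace--Beltrami operator of $\Hh^q$ in the variable $z$. On functions of $s=[z,w]>1$, it acts as $(s^2-1)\partial_s^2+qs\partial_s$. For real $t$, define
\[
g(y,s)=\bigl(s+\sqrt{s^2-1+y}\bigr)^t=\sum_{j\ge0}g_j(s)y^j,
\]
where the series is taken near $y=0$. The variable $y$ interpolates between $g(0,s)=e^{td}$ and $g(1,s)=(2s)^t$.

\begin{lemma}[Parity recursion]\label{lem:recursion}
With $\mu_j=(t-2j)(t-2j+q-1)$,
\begin{equation}\label{eq:recursion}
2(j+1)(q-1-2j)\,g_{j+1}=(\calL-\mu_j)g_j .
\end{equation}
In particular, for odd $q$, the operator $\prod_{j=0}^{(q-1)/2}(\calL-\mu_j)$ annihilates $e^{td(\cdot,w)}$ away from $w$.
\end{lemma}

\begin{proof}
Differentiation gives
\[
sg_s=tg+2(1-y)g_y,\qquad (s^2-1+y)g_{ss}+sg_s=t^2g.
\]
Applying the first identity twice and comparing with the second yields $g_{ss}=4(t-1)g_y+4(1-y)g_{yy}$. Consequently,
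\begin{align*}
\calL g&=t^2g-yg_{ss}+(q-1)sg_s\\
&=t(t+q-1)g+\{2(q-1)(1-y)-4(t-1)y\}g_y-4y(1-y)g_{yy}.
\end{align*}
Comparing coefficients of $y^j$ proves \eqref{eq:recursion}. For odd $q$, its left side vanishes at $j=(q-1)/2$.
\end{proof}

The next lemma is a standard form of propagation of smallness; compare \citet{vessella}.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
Let $\Omega\subset\C^l$ be open and connected, let $K\subset\Omega$ be compact, and let $B_1\subset\Omega\cap\R^l$ be a closed ball of positive radius. There are $C,\kappa>0$ such that
\[
\sup_K|f|\le C\bigl(\sup_E|f|\bigr)^\kappa
\]
for every holomorphic $f$ with $|f|\le1$ on $\Omega$ and every measurable $E\subset B_1$ of at least half the volume of $B_1$.
\end{lemma}

\begin{proof}
Partition $\R^l$ into cubes of small side $h$. The cubes meeting $B_1$ have at most twice its volume, so $E$ fills at least a quarter of one such cube $Q$. For a real polynomial $P$ of degree at most $k$, the Remez inequality of \citet{brudnyi} gives $\sup_Q|P|\le(4l|Q|/|E\cap Q|)^k\sup_{E\cap Q}|P|$. Apply it to real and imaginary parts, and then use Bernstein's growth bound in each variable. This gives $\sup_D|P|\le C_1^k\sup_{E\cap Q}|P|$ on the concentric polydisc $D$ of radius $h$.

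The degree-$k$ Taylor remainder of $f$ on $D$ is at most $(C_2h)^{k+1}$. Neither $C_1$ nor $C_2$ depends on $h$. For a sufficiently small fixed $h$, we obtain $\sup_D|f|\le C_1^k\sup_E|f|+2^{-k}$ for all $k$. Optimizing $k$ proves the claim on $D$. Hadamard's three-circles theorem, applied on complex lines along finitely many chains of balls, carries it to $K$.
\end{proof}

From now on, the exponent $\kappa\in(0,1]$ may also change from line to line.

\begin{lemma}[Moment recovery in even dimension]\label{lem:moments}
Let $q$ be even, let $U_1$ be a closed ball centered at $o$, and let $V$ be a compact set disjoint from it. Let $0<t\le T$. Suppose $\nu$ is finitely supported in $V$, $\|\nu\|_1\le1$, and $|F_\nu|\le\delta$ on at least half of $U_1$, measured in Klein coordinates. Then every multi-index $\gamma$ satisfies
\[
|\sin\pi t|\,\Bigl|\sum_w\nu(w)(w^0)^t\,\bar w^\gamma\Bigr|\le C^{|\gamma|+1}\delta^\kappa,
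\]
where $C,\kappa$ depend only on $q,U_1,V,T$.
\end{lemma}

\begin{proof}
We may assume $\delta\le1$. In Klein coordinates, $F_\nu$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $U_1$. By Lemma~\ref{lem:prop}, $|F_\nu|\le C\delta^\kappa$ on a smaller fixed complex neighborhood.

Fix $k\ge1$. For $j<k$, Cauchy's estimate shows that applying $\calL-\mu_j$ and shrinking the neighborhood by $c/k$ multiplies the supremum by at most $Ck^2$. Hence, on $U_1$,
\[
\Bigl|\prod_{j<k}(\calL-\mu_j)F_\nu\Bigr|\le(Ck^2)^k\delta^\kappa .
\]
Since $q$ is even, $\prod_{j<k}2(j+1)|q-1-2j|\ge c^k(k!)^2$. Equation~\eqref{eq:recursion} therefore gives $|\sum_w\nu(w)g_k([z,w])|\le C^{k+1}\delta^\kappa$ on $U_1$ for all $k\ge0$. Summing the series shows that
\[
\Phi(y,z)=\sum_w\nu(w)g(y,[z,w])
\]
is at most $C\delta^\kappa$ in modulus for $|y|\le c$ and $z\in U_1$.

On $U_1\times V$, the quantity $[z,w]$ is bounded and bounded away from one. So $\Phi(\cdot,z)$ is holomorphic and uniformly bounded on a fixed neighborhood of $[0,1]$. Lemma~\ref{lem:prop} in the variable $y$ gives
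\[
\frac{|\Phi(1,z)|}{(2z^0)^t}
=\Bigl|\sum_w\nu(w)(w^0)^t\bigl(1-\langle\bar z,\bar w\rangle\bigr)^t\Bigr|\le C\delta^\kappa
\qquad(z\in U_1).
\]
A third application extends this bound to a fixed complex polydisc about $\bar z=0$. Cauchy's estimate for the coefficient of $\bar z^\gamma$, with $k=|\gamma|$, yields
\[
\Bigl|\binom tk\frac{k!}{\gamma!}\sum_w\nu(w)(w^0)^t\bar w^\gamma\Bigr|\le C^{k+1}\delta^\kappa .
\]
In $\binom tk=\prod_{j<k}(t-j)/(j+1)$, every factor with $|t-j|\ge1/2$ has modulus at least $c$. At most one other factor occurs, and its modulus is at least $c|\sin\pi t|$. The claim follows.
\end{proof}

\section{Approximation rate}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(i)]
Let $K=\cosh(td+1)$. Cover $U$ by finitely many small cubes in analytic coordinates. Since $U$ and $V$ are disjoint and compact, the cubes can be chosen so that $e^{\pm td(\cdot,w)}$ are holomorphic and bounded on the polydiscs of twice their radii, uniformly in $w\in V$ and $t\in(0,1]$. Partition $U$ into pieces contained in these cubes. On each piece, replace $K(\cdot,w)$ by its Taylor polynomial of degree $k$, and call the resulting kernel $K_k$.

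We claim that $K_k$ has rank at most $Ck^{q_*}$. For even $q$, count monomials. For odd $q$, Lemma~\ref{lem:recursion} shows that each of $e^{\pm td(\cdot,w)}$ solves an analytic elliptic equation of order $q+1$ that is independent of $w$. Solve that equation for $\partial_1^{q+1}$ and differentiate. By induction on $\gamma_1$, all Taylor coefficients with $|\gamma|\le k$ are linear functions of those with $|\gamma|\le k$ and $\gamma_1\le q$. There are at most $(q+1)(k+1)^{q-1}$ of the latter, which proves the claim.

On each piece, the Taylor term of index $\gamma$ is a function of $z$ times a function of $w$, and the product of their suprema is at most $C2^{-|\gamma|}$. Hence
\[
K-K_k=\langle u'(z),v'(w)\rangle,\qquad \|u'\|^2,\|v'\|^2\le Ce^{-ck}.
\]
Append $u'(z)$ to $x_+(z)$ and $v'(w)$ to $x_-(w)$ in \eqref{eq:slack}. The new cross product is $K_k$. For large $k$ the new vectors lie in $\mathbb K$, because $\sinh1-Ce^{-ck}\ge1$. Their spatial cross product has rank at most $\operatorname{rank}K_k+1$.

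Lemma~\ref{lem:real}(a) realizes $K_k$ in dimension $Ck^{q_*}$, with the depths of Theorem~\ref{thm:dilation}. Since $K\ge\cosh1$, we have $|\arcosh K_k-td-1|\le Ce^{-ck}$. Take the largest $k$ permitted by $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}(ii)]
If $q$ is odd, restrict to a totally geodesic $\Hh^{q-1}$ through an interior point of each set. We may thus assume that $q$ is even. We may also assume $\sin2\pi t\ne0$. Take an alias with error $\eps\le1$, and use the notation of Section~\ref{sec:necessity}.

\emph{Step 1: elimination of the row effects.} Distances are nonnegative, so $a(z)+b(w)\ge-C$. After shifting a constant between $a$ and $b$, we have $0<\xi,\chi\le C$. By \eqref{eq:pencil}, any two relations satisfy
\begin{equation}\label{eq:small}
|F_\nu+\xi\tF_\nu|+|F_{\nu'}+\xi\tF_{\nu'}|\le C\eps,
\qquad |W|\le C\eps\qquad\text{on }U.
\end{equation}

\emph{Step 2: a loop around one group of columns.} Choose interior points $z_*\in U$ and $w_*,w_*'\in V$ that are not on one geodesic. After an isometry, $z_*=o$. Let $\mathcal R_\vartheta$ be the Lorentz rotation by angle $\vartheta$ about $w'_*$ in the plane of the three points. Its entries are entire and $2\pi$-periodic in $\vartheta$. The quantity $[\mathcal R_\vartheta z_*,w_*']>1$ is constant, while the law of cosines gives
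\[
[\mathcal R_\vartheta z_*,w_*]=A_1-A_2\cos(\vartheta+\vartheta_*),
\qquad A_2>0,\quad\sin\vartheta_*\ne0.
\]
Let $\Gamma$ be the polygonal path through $0$, $\mathrm iL$, $2\pi+\mathrm iL$, and $2\pi$. The last expression exceeds one at the endpoints of $\Gamma$ and is nonreal elsewhere on its vertical sides. On the horizontal side it traces an ellipse, which encloses $[-1,1]$ for a large fixed $L$. It therefore avoids $[-1,1]$ and winds once around it.

On $\C\setminus[-1,1]$, the function $1+\sqrt{1-s^{-2}}$ is holomorphic with positive real part. So $\arcosh s=\log s+\log(1+\sqrt{1-s^{-2}})$ changes by $\pm2\pi\mathrm i$ along this loop.

By continuity, there are a simply connected neighborhood $\Omega$ of $\Gamma$ and small closed balls $U_1\subset U$ and $V_1,V_1'\subset V$ about $z_*,w_*,w_*'$ with the following properties. For $z\in U_1$ and $w\in V_1\cup V_1'$, the function $d(\mathcal R_\vartheta z,w)$ continues from $\vartheta=0$ to a uniformly bounded holomorphic function on $\Omega$. At $\vartheta=2\pi$ it equals $d(z,w)\pm2\pi\mathrm i$, with a common sign, if $w\in V_1$, and equals $d(z,w)$ if $w\in V_1'$. Also $\mathcal R_\vartheta U_1\subset U$ for real $\vartheta$ in a fixed interval about zero. These choices depend only on $U$ and $V$.

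\emph{Step 3: elimination of the column effects.} Let $\nu,\nu'$ be relations supported in $V_1,V_1'$, respectively. For $z\in U_1$, apply Lemma~\ref{lem:prop} to the continuation of $\vartheta\mapsto W(\mathcal R_\vartheta z)$. It is $O(\eps)$ on a real interval by \eqref{eq:small}. Its value at $2\pi$ therefore satisfies
\[
|\omega F_\nu\tF_{\nu'}-\omega^{-1}\tF_\nu F_{\nu'}|\le C\eps^\kappa
\quad\text{on }U_1,\qquad\omega=e^{\pm2\pi\mathrm it}.
\]
Subtracting $\omega^{-1}W$ gives $|\sin2\pi t|\,|F_\nu\tF_{\nu'}|\le C\eps^\kappa$. Multiply by $\xi$ and use \eqref{eq:small} to obtain
\[
|F_\nu F_{\nu'}|\le\delta^2\quad\text{on }U_1,
\qquad\delta^2=C\eps^\kappa/|\sin2\pi t|.
\]
Thus one of $|F_\nu|,|F_{\nu'}|$ is at most $\delta$ on at least half of $U_1$.

\emph{Step 4: interpolation.} Let $k\ge1$ be the least integer with $(k+1)^q\ge p+2$. Choose the two relations on equally spaced grids of $(k+1)^q$ points in fixed Klein-coordinate cubes of side $h_0$ inside $V_1$ and $V_1'$. Lemma~\ref{lem:moments} applies to one of them, say $\nu$.

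Each Lagrange polynomial of its grid has degree at most $qk$, and the absolute values of its coefficients sum to at most $C^k$. Indeed, in one variable the numerator has coefficient sum at most $2^k$, and the denominator has modulus $(h_0/k)^k\,i!\,(k-i)!\ge\{h_0/(2e)\}^k$. Summing these polynomials against $\nu(w)(w^0)^t$ and using $w^0\ge1$ gives
\[
|\sin\pi t|\,|\nu(w)|\le C^k\delta^\kappa
\]
at every grid point. Since $\|\nu\|_1=1$, it follows that $|\sin\pi t|\le C^k\delta^\kappa$. Substitute $\delta$, and use $2|\sin\pi t|\ge|\sin2\pi t|$ and $k\le Cp^{1/q}$. This gives $\eps\ge|\sin2\pi t|^C\exp(-Cp^{1/q})$.
\end{proof}

\section{Inference for the coefficient}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take the alias of Theorem~\ref{thm:approx}(i) with $t=\lambda_0/\lambda$, and let $\eps$ be its error. Use the positions $\phi(z_i),\psi(w_j)$ and the effects
\[
\alpha_i=\alpha_{0i}+\tfrac12\bigl[\lambda_0d(o,z_i)-\lambda d\{o,\phi(z_i)\}\bigr]+\lambda/4,
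\]
with the corresponding formula for $\beta_j$. Each effect changes by at most $\lambda_+R_0$, so the new parameter lies in $\Theta_p$. Every predictor changes by at most $\lambda\eps/2$. Both links are $1$-Lipschitz, so coupling the responses entrywise bounds total variation by $N\lambda_+\eps$. This is at most $1/N$ when $p\ge C(\log N)^{q_*}$.

Now take $\lambda=\lambda_+$. Under $\mathbb P_{\theta_0}$, a valid interval misses $\lambda_0$ with probability at most $\delta$ and misses $\lambda_+$ with probability at most $\delta+1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Construction and coverage.} Put $d_N=(n+m)(p+1)+1$. On the tangent ball of radius $R_0$, the exponential map is Lipschitz with constant $\sinh R_0/R_0$. Discretizing the scalars and tangent coordinates therefore gives an entrywise $1/N$-net $\mathcal N$ of $\{P_\theta:\theta\in\Theta_p\}$, contained in that set, with $\log|\mathcal N|\le Cd_N\log N$.

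Let $\widehat P$ minimize $\|Y-Q\|_F$ over $Q\in\mathcal N$, and put $x=\{\log(2N|\mathcal N|)\}^{1/2}$. Under any $\theta\in\Theta_p$, Hoeffding's inequality gives
\[
|\langle Y-P_\theta,Q-P_\theta\rangle|\le x\|Q-P_\theta\|_F\qquad\text{for all }Q\in\mathcal N
\]
with probability at least $1-1/N$. On this event, compare $\widehat P$ with a net point within Frobenius distance one of $P_\theta$. The quantity $r=\|\widehat P-P_\theta\|_F$ satisfies $r^2\le2xr+2x+1$, so
\begin{equation}\label{eq:ls}
\|\widehat P-P_\theta\|_F\le2x+1\le C\sqrt{d_N\log N}.
\end{equation}
Let $\widehat I$ be the convex hull of the coefficients of all $\theta\in\Theta_p$ with $\|P_\theta-\widehat P\|_F\le2x+1$. It has the stated coverage.

\emph{From a fitted array to an alias.} On the event \eqref{eq:ls} for $\theta_0$, every parameter in this definition satisfies
\begin{equation}\label{eq:close}
\|P_\theta-P_{\theta_0}\|_F\le4x+2.
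\end{equation}
Fix any $\theta\in\Theta_p$ satisfying \eqref{eq:close}, with positions $z_i',w_j'$ and $t=\lambda_0/\lambda$. By \eqref{eq:model}, its predictor differs from the truth by $-\lambda e_{ij}/2$, where
\[
e_{ij}=d(z_i',w_j')-t\,d(z_i,w_j)-a_i-b_j
\]
for uniformly bounded $a_i,b_j$. All predictors are bounded, so $H^{-1}$ is Lipschitz on the relevant range. Under either hypothesis on $p$, for large $N$,
\[
N^{-1}\sum_{i,j}e_{ij}^2\le Cd_N\log N/N\le N^{-\zeta/2}.
\]

Set $h=N^{-\zeta/(8q+4)}$, and take $h$-nets of $U_0$ and $V_0$ of size at most $Ch^{-q}$. For each net point, choose independently and uniformly a true row, or column, within distance $h$ of it. By Assumption~\ref{ass:spread}, each selected pair has expected squared error at most $c_0^{-2}h^{-2q}N^{-\zeta/2}$. There are at most $Ch^{-2q}$ pairs. For some selection, all their errors are therefore at most $Ch^{-2q}N^{-\zeta/4}=Ch$.

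Assign to each $z\in U_0$ the fitted position and offset selected for its nearest net point, and do the same on $V_0$. The corresponding true positions are within $2h$, so this defines an alias on $U_0\times V_0$ with factor $t$ and error at most $Ch$. Its depths and offsets are uniformly bounded.

\emph{Part (i).} Theorem~\ref{thm:approx}(ii) gives
\[
|\sin2\pi t|^C\le Ch\exp(Cp^{1/q_*})\le h^{1/2}
\]
for large $N$, provided $p\le c(\log N)^{q_*}$ with $c$ small. The factor $t$ lies in a fixed compact subset of $(2/3,3/2)$, on which $|t-1|\le C|\sin2\pi t|$. Hence every coefficient allowed by \eqref{eq:close} is within a fixed negative power of $N$ of $\lambda_0$. Decreasing $c$ proves the length bound.

\emph{Part (ii).} Suppose that, along a subsequence, coefficients allowed by \eqref{eq:close} stay away from $\lambda_0$. The aliases just constructed take values in a fixed compact subset of $\Hh^{r_2}$ and have bounded offsets. Their factors lie in a compact subset of $(0,\infty)\setminus\{1\}$, and their errors tend to zero. By Tychonoff's theorem, they have a cluster point for pointwise convergence. It is an exact alias on $U_0\times V_0$ in $\Hh^{r_2}$ with $t\ne1$, contrary to Theorem~\ref{thm:exact}(i).
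\end{proof}

\end{document}
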